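# Gridge approximation at a point: Radon compass versus random directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gridge approximation (projection pursuit) builds a function on the $d$-dimensional ball out of planar waves, one at a time, in the directions indicated by the Radon compass. Its known theory concerns the mean square error. We ask what the process does at an individual point.

Inside the ball, it converges for all functions of Hölder–Zygmund smoothness $r$ if and only if $r>d/2$. For $r\le d/2$ even the localization principle fails. The exact orders of the error in $\mathcal L^p$, $2\le p\le\infty$, on smaller balls are found. The high threshold is due to the compass: with random directions, $r>1/2$ suffices in every dimension.

We also prove a theorem of Menshov–Rademacher type for gridge expansions, although their terms are not orthogonal. The expansion of a continuous function can diverge almost everywhere.

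## 0.1 Gridge process. Convergence at a point

Let $d\ge2$, let $\mathcal B$ and $\mathcal S$ be the closed unit ball and the unit sphere in $\mathbb R^d$, and put $\mathcal B_\rho:=\rho\mathcal B$, where $0<\rho<1$. The normalized Lebesgue measures on $\mathcal B$ and $\mathcal S$ are both denoted by $\mu$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $\mathcal L^2(\mathcal B,\mu)$.

Let $E_\nu[f]$ and $E^\infty_\nu[f]$ be the distances from $f$ to the polynomials of degree $\le\nu$ in $\mathcal L^2(\mathcal B)$ and in $C(\mathcal B)$. Let $\Lambda^r$ be the Hölder–Zygmund class $B^r_{\infty,\infty}(\mathbb R^d)$ restricted to $\mathcal B$. By Jackson's theorem, $E_\nu^\infty[f]=O(\nu^{-r})$ for $f\in\Lambda^r$.

For $\theta\in\mathcal S$, let $P_\theta$ be the orthogonal projection onto the planar waves $W(x\cdot\theta)$. It averages a function over the sections of $\mathcal B$ orthogonal to $\theta$, so it preserves continuity. Every sequence of directions $\theta_0,\theta_1,\dots$ generates a *profile-greedy process*

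$$
f_0:=f,\quad W_j:=P_{\theta_j}f_j,\quad f_{j+1}:=f_j-W_j,\quad G_N:=\sum_{j<N}W_j=f-f_N. \tag{1}
$$

The function $\theta\mapsto\|P_\theta f\|^2$ is the *Radon compass* of $f$. We write $\|f\|_*:=\max_\theta\|P_\theta f\|$. If each $\theta_j$ maximizes the compass of $f_j$, so that $\|W_j\|=\|f_j\|_*$, then (1) is a *branch of the gridge process*. This is the projection pursuit of Friedman and Stuetzle [4]. Throughout,

$$n:=N^{1/(d-1)}.$$

Maiorov, Oskolkov and Temlyakov [10, Theorem 1 and Remark 1] proved that for every branch

$$
E_\nu[f]=O(\varepsilon_\nu),\quad \varepsilon_\nu\downarrow0,\quad \varepsilon_\nu=O(\varepsilon_{2\nu})\qquad\Longrightarrow\qquad\|f_N\|=O(\varepsilon_n). \tag{2}
$$

Their proof uses only the mean value of the compass, so it gives the same bound, in mean square, for random directions. We ask whether $G_N(x)$ tends to $f(x)$ at a given point, and whether following the compass makes a difference there. The first two theorems answer the first question.

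**Theorem 1.** *The following holds for every branch of the gridge process and every $\rho<1$.*

a) *Let $2\le p\le\infty$, $\kappa:=\frac12-\frac1p$ and $r>\kappa$. If $f\in\Lambda^r$, then $\|f_N\|_{\mathcal L^p(\mathcal B_\rho)}=O(n^{d\kappa-r})$.*

b) *If $f\in C(\mathcal B)$ and $E_\nu[f]=o(\nu^{-d/2})$, then $G_N\to f$ uniformly on $\mathcal B_\rho$.*

**Theorem 2.** *For every $r>1/2$ there is $f\in\Lambda^r$, vanishing near the origin and near $\mathcal S$, such that for every branch, every $\rho<1$ and all $2\le p\le\infty$*

$$
\limsup_{N\to\infty}n^{r-d/2}|G_N(0)|>0,\qquad \limsup_{N\to\infty}n^{r-d\kappa}\|f_N\|_{\mathcal L^p(\mathcal B_\rho)}>0 .
$$

Thus the process converges inside the ball for the whole class $\Lambda^r$ exactly when $r>d/2$. In the disc, it converges locally uniformly for every Lipschitz function, since $E_\nu[f]=o(1/\nu)$ on the Sobolev space $W^1_2$. It can fail to converge to $f$ in the Zygmund class $\Lambda^1$.

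The next theorem answers the second question. Ignoring the compass improves the worst-case pointwise error by the factor $n^{(d-1)/2}=\sqrt N$, up to an arbitrarily small power.

**Theorem 3.** *Let the directions in (1) be independent and uniformly distributed on $\mathcal S$, and let $f\in\Lambda^r$, $r>1/2$. Then almost surely, for all $\rho<1$ and $\epsilon>0$,*

$$\|f_N\|_{C(\mathcal B_\rho)}=O(n^{1/2-r+\epsilon}).$$

If a set of measure zero is neglected, the gridge process needs very little smoothness, though continuity is not enough.

**Theorem 4.** a) *If $\sum_{\nu\ge2}\nu^{-1}E_\nu^2[f]\log\nu<\infty$, then $G_N\to f$ almost everywhere for every branch.*

b) *There is $f\in C(\mathcal B)$ such that, for every branch, $\limsup_N|G_N|=\infty$ almost everywhere.*

We now compare these statements with earlier work. Norm convergence of projection pursuit is due to Jones [7], and rates for general dictionaries were studied in [3], [8]. These results, like (2), measure the error in the norm that drives the algorithm. The absence of estimates in other metrics is noted in [10, §0.3], and I know of no earlier pointwise results for the gridge process.

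The closest results concern the thresholding of trigonometric series. Temlyakov [15] found that the sharp loss in $\mathcal L^p$ after $m$ terms is $m^{|1/2-1/p|}$, and Körner [9] constructed examples of almost everywhere divergence. From that theory we borrow the device of giving larger coefficients to a coherent part of an incoherent sum. Theorem 4b) is deduced from Körner's theorem.

For an orthonormal system, however, the order of selection is read off from the coefficients. Here the directions form a continuum, and each step changes the whole compass. Lemmas 2 and 3 deal with this difficulty: they control every branch over a number of steps comparable with the number of all distinguishable directions.

Section 0.2 collects the tools. Section 0.3 proves the positive statements. Section 0.4 describes the process on nearly orthogonal waves, and Section 0.5 constructs the examples.

## 0.2 Chebyshev components. Energy identity

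Let $\mathcal H_k$ be the space of polynomials of degree $\le k$ orthogonal to those of lower degree. Denote by $f^{(k)}$ the component of $f$ in $\mathcal H_k$, and put $\Pi_\nu f:=\sum_{k\le\nu}f^{(k)}$. Let $u_k$ be the Gegenbauer polynomial $C_k^{d/2}$, normalized by $\|u_k(x\cdot\theta)\|=1$, and let $\lambda_k:=\binom{k+d-1}{k}\asymp(k+1)^{d-1}$.

We use the following known facts [10], [11]. The wave $u_{k,\theta}(x):=u_k(x\cdot\theta)$ belongs to $\mathcal H_k$, and

$$
P_\theta f=\sum_k\langle f,u_{k,\theta}\rangle u_{k,\theta},\qquad
\int_{\mathcal S}P_\theta f^{(k)}\mu(d\theta)=\frac{f^{(k)}}{\lambda_k},\qquad
\langle u_{k,\theta},u_{k,\omega}\rangle=\frac{u_k(\theta\cdot\omega)}{u_k(1)}. \tag{3}
$$

Hence (1) acts on each $\mathcal H_k$ separately. This gives the shrinkage property of [10]:

$$
\sum_{j\ge t}\|W_j^{(k)}\|^2\le\|f_t^{(k)}\|^2\le\|f^{(k)}\|^2. \tag{4}
$$

The $u_k$ are uniformly bounded on $[-\rho,\rho]$ [14, §7.32]. So for a planar wave $W$, any $g\in\mathcal L^2(\mathcal B)$ and $x\in\mathcal B_\rho$,

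$$
|W^{(k)}(x)|\le C_\rho\|W^{(k)}\|,\qquad |g^{(k)}(x)|\le C_\rho\lambda_k^{1/2}\|g^{(k)}\|. \tag{5}
$$

The second bound follows from the first and the middle formula in (3). That formula also shows that the mean value of the compass of $g$ is $\sum_k\|g^{(k)}\|^2/\lambda_k$. Therefore

$$
\|\Pi_\nu g\|^2\le\lambda_\nu\|g\|_*^2. \tag{6}
$$

By (4) and (6), every branch satisfies $\|W_j\|^2\ge(\|f_j\|^2-E_\nu^2[f])/\lambda_\nu$, and consequently

$$
\|f_N\|^2\le E_\nu^2[f]+e^{-N/\lambda_\nu}\|f\|^2. \tag{7}
$$

We shall also use, without comment, the inequality $\sum_{\nu<k\le2\nu}\|g^{(k)}\|\le C\sqrt\nu\,E_\nu[g]$ for $\nu\ge1$.

The Cesàro means of order greater than $d/2$ of the series $\sum f^{(k)}$ are uniformly bounded operators in $C(\mathcal B)$ [17]. Take the order $d$ and sum by parts. For any finitely supported sequence $m_k$ this gives

$$
\Big\|\sum_km_kf^{(k)}\Big\|_{C(\mathcal B)}\le C\|f\|_{C(\mathcal B)}\sum_k(k+1)^d|\Delta^{d+1}m_k|. \tag{8}
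$$

Fix a smooth function $0\le\eta\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $V_\nu f:=\sum_k\eta(k/\nu)f^{(k)}$. By (8), $\|f-V_\nu f\|_{C(\mathcal B)}\le CE^\infty_\nu[f]$.

The next identity is of a kind familiar from subspace correction methods, cf. [16]. It will replace orthogonality of the waves $W_j$.

**Lemma 1.** *Let $P_0,P_1,\dots$ be orthogonal projections, $T_0:=I$, $T_{j+1}:=(I-P_j)T_j$, and $Z_j:=g-T_jg$. Then*

$$\|Z_t\|^2+\sum_{j<t}\|P_jZ_j\|^2=\sum_{j<t}\|P_jg\|^2 .$$

Indeed, $Z_{j+1}=(I-P_j)Z_j+P_jg$, and the two terms are orthogonal. Thus $\|Z_{j+1}\|^2=\|Z_j\|^2-\|P_jZ_j\|^2+\|P_jg\|^2$, and we sum over $j$. ∎

Starting the process from $g=f_j$, we obtain for every branch

$$
\|f_{j+t}-f_j\|^2\le t\,\|f_j\|_*^2=t\,\|W_j\|^2. \tag{9}
$$

## 0.3 Upper estimates. Random directions

**Proof of Theorem 1.** Write $G_N-V_nf=(I-V_n)G_N-V_nf_N$. The last term has $\mathcal L^2$-norm at most $\|f_N\|$. By (5), it is bounded on $\mathcal B_\rho$ by $Cn^{d/2}\|f_N\|$.

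Split $(I-V_n)G_N$ into the parts with degrees in $(\nu,2\nu]$, where $\nu=2^ln$, $l\ge0$. By (4), such a part has $\mathcal L^2$-norm at most $2E_\nu[f]$. By (4) and (5), it is bounded on $\mathcal B_\rho$ by

$$
C\sum_{\nu<k\le2\nu}\ \sum_{j<N}\|W_j^{(k)}\|\le C(\nu N)^{1/2}E_\nu[f]=C2^{l/2}n^{d/2}E_\nu[f].
$$

The inequality $\|g\|_p\le\|g\|_2^{1-2\kappa}\|g\|_\infty^{2\kappa}$ now gives

$$
\|G_N-V_nf\|_{\mathcal L^p(\mathcal B_\rho)}\le Cn^{d\kappa}\Big(\|f_N\|+\sum_{l\ge0}2^{l\kappa}E_{2^ln}[f]\Big). \tag{10}
$$

Together with (2) and the bound for $f-V_nf$, this proves a).

For b), put $\delta_\nu:=\sup_{k\ge1}\min(1,k/\nu)k^{d/2}E_k[f]$. Then $\delta_\nu\downarrow0$ and $\delta_\nu\le2\delta_{2\nu}$. So (2) applies with $\varepsilon_\nu=\delta_\nu\nu^{-d/2}$, and for $p=\infty$ the right side of (10) tends to zero. Finally, $V_nf\to f$ uniformly. ∎

**Proof of Theorem 3.** The process is now a randomized Kaczmarz iteration, cf. [13]. For the Radon transform, the analysis of Kaczmarz iterations degree by degree goes back to [6].

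The component of degree $0$ disappears after one step. For $k\ge1$ put $\gamma_k:=1-1/\lambda_k$. Let $\mathbb E_j$ be the expectation conditioned on $\theta_0,\dots,\theta_{j-1}$. By (3),

$$
\mathbb E_jf_{j+1}^{(k)}=\gamma_kf_j^{(k)},\qquad \mathbb E\|f_j^{(k)}\|^2=\gamma_k^j\|f^{(k)}\|^2.
$$

We estimate separately the mean $\bar f_N:=\sum_{k\ge1}\gamma_k^Nf^{(k)}$ and the deviation from it.

Extend $\lambda_k$ as a polynomial to real $k\ge1$. Then $-\log\gamma_k\asymp k^{1-d}$, and its derivative of order $s$ is $O(k^{1-d-s})$. The multiplier

$$\gamma_k^N\big(\eta(2^{-l-1}k)-\eta(2^{-l}k)\big),\qquad l\ge0,$$

vanishes outside $(2^l,2^{l+2})$. Its derivative of order $d+1$ is at most $C2^{-l(d+1)}\exp(-cN2^{-l(d-1)})$ in modulus. Apply (8) to $f$ minus its best uniform approximation of degree $2^l$, and sum over $l$:

$$
\|\bar f_N\|_{C(\mathcal B)}\le C\gamma_1^N+C\sum_{l\ge0}2^{-lr}\exp(-cN2^{-l(d-1)})=O(n^{-r}).
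$$

Next, fix $x\in\mathcal B_\rho$ and $k\ge1$, and put $Y_j:=\gamma_k^{N-1-j}W_j^{(k)}(x)$. Telescoping gives

$$(f_N-\bar f_N)^{(k)}(x)=-\sum_{j<N}(Y_j-\mathbb E_jY_j).$$

Splitting the range of $j$ at $\lfloor N/2\rfloor$ and using (4) and (5), we get

$$
\sum_{j<N}Y_j^2\le C\big(\gamma_k^N\|f^{(k)}\|^2+\|f^{(k)}_{\lfloor N/2\rfloor}\|^2\big).
$$

Let $2\le p<\infty$. By (4), $\mathbb E\|f_j^{(k)}\|^p\le\gamma_k^j\|f^{(k)}\|^p$. Burkholder's square function inequality [1] and Stein's inequality for conditional expectations [12, Ch. IV] together give

$$\mathbb E\Big|\sum_j(Y_j-\mathbb E_jY_j)\Big|^p\le C_p\,\mathbb E\Big(\sum_jY_j^2\Big)^{p/2}.$$

Therefore

$$
\mathbb E|(f_N-\bar f_N)^{(k)}(x)|^p\le Ce^{-N/(2\lambda_k)}\|f^{(k)}\|^p .
$$

Integrate this over $\mathcal B_\rho$. For polynomials of degree $k$, Nikol'skii's inequality bounds the uniform norm on $\mathcal B_\rho$ by $Ck^{2d/p}$ times the $\mathcal L^p(\mathcal B_\rho)$-norm. So if $r>1/2+2d/p$,

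$$
\big(\mathbb E\|f_N-\bar f_N\|^p_{C(\mathcal B_\rho)}\big)^{1/p}\le C\sum_{k\ge1}k^{2d/p}e^{-N/(2p\lambda_k)}\|f^{(k)}\|\le Cn^{1/2-r+2d/p}.
$$

By Markov's inequality and the Borel–Cantelli lemma, the deviation is almost surely $O(N^{2/p}n^{1/2-r+2d/p})$. It remains to let $p\to\infty$ and $\rho\to1$ along sequences. ∎

**Proof of Theorem 4a).** We use the dyadic argument of Menshov and Rademacher, with (9) in place of orthogonality, and average over the position of the grid.

Let $2^l\le s<2^{l+1}\le N<2^{l+2}$. Then $f_N-f_s$ is a sum of at most $l+2$ distinct increments $f_{j+2^i}-f_j$, where $0\le i\le l$, $2^l\le j<2^{l+2}$ and $j\equiv s\pmod{2^i}$. By (9),

$$
\Big\|\max_{2^{l+1}\le N<2^{l+2}}|f_N-f_s|\Big\|^2\le(l+2)\sum_{i=0}^l2^i\sum_{\substack{2^l\le j<2^{l+2}\\ j\equiv s\ (2^i)}}\|W_j\|^2.
$$

Put $b_l:=\|f_{2^l}\|^2$. The mean of the right side over $s$ equals $(l+2)(l+1)(b_l-b_{l+2})$. Choose $s$ for which the right side is at most this mean, and note that $\|f_s\|^2\le b_l$. Summation by parts yields

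$$
\sum_l\Big\|\max_{2^{l+1}\le N<2^{l+2}}|f_N|\Big\|^2\le C\sum_l(l+1)b_l . \tag{11}
$$

By (7), $b_l\le E^2_{2^{l/d}}[f]+\exp(-c2^{l/d})\|f\|^2$. Under our assumption the series in (11) therefore converge, so $f_N\to0$ almost everywhere. ∎

## 0.4 Nearly orthogonal waves. Steering the compass

The first lemma shows that a low-degree part of the target, even a very large one, is removed before the process can damage a part with a small compass.

**Lemma 2.** *For all $f,g\in\mathcal L^2(\mathcal B)$, all integers $\nu,t\ge1$, and every branch for $f$,*

$$
\|f_t-g\|\le e^{-t/(2\lambda_\nu)}\|f\|+2E_\nu[f-g]+\big(3\sqrt t+\sqrt{\lambda_\nu}\big)\|g\|_* .
$$

Indeed, let $\Pi:=\Pi_\nu$ and $\Pi':=I-\Pi$. Both commute with $P_j:=P_{\theta_j}$. Put $g':=\Pi'g$ and $z:=\Pi'(f-g)$, so that $\|g'\|_*\le\|g\|_*$ and $\|z\|=E_\nu[f-g]$.

We have $\Pi'f_j=T_jg'+T_jz$ and $\sum_j\|P_jT_jz\|^2\le\|z\|^2$. Apply Lemma 1 to $g'$, noting that $P_jT_jg'=P_jg'-P_jZ_j$. This gives

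$$
\|\Pi'(f_t-g)\|\le\sqrt t\,\|g\|_*+\|z\|,\qquad \Big(\sum_{j<t}\|\Pi'W_j\|^2\Big)^{1/2}\le2\sqrt t\,\|g\|_*+\|z\|.
$$

By (6) and the greedy choice,

$$
\|\Pi f_{j+1}\|^2=\|\Pi f_j\|^2-\|W_j\|^2+\|\Pi'W_j\|^2\le(1-1/\lambda_\nu)\|\Pi f_j\|^2+\|\Pi'W_j\|^2.
$$

Hence $\|\Pi f_t\|\le e^{-t/(2\lambda_\nu)}\|f\|+2\sqrt t\,\|g\|_*+\|z\|$. Finally, $\|\Pi g\|\le\sqrt{\lambda_\nu}\|g\|_*$. Adding the bounds for $\Pi'(f_t-g)$, $\Pi f_t$ and $\Pi g$ proves the lemma. ∎

For a set of indices $J$, write $\varphi^J:=\sum_{i\in J}\varphi_i$, and similarly $w^J$. Let $0<\epsilon\le1/2$. We say that functions $\varphi_1,\dots,\varphi_M$, together with planar waves $w_1,\dots,w_M$ of norm one, form an *$\epsilon$-system* if:

- (i) $\sum_{i'}|\langle\varphi_i,\varphi_{i'}\rangle-\delta_{ii'}|\le\epsilon$ for every $i$;
- (ii) for every $\theta\in\mathcal S$ there is an index $i(\theta)$ with $\sum_{i\ne i(\theta)}\|P_\theta\varphi_i\|\le\epsilon$;
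- (iii) $\|\varphi^J-w^J\|\le\epsilon\sqrt{|J|}$ for every $J$.

These properties pass to subfamilies. They imply $\|\sum c_i\varphi_i\|_*\le2\max|c_i|$.

On such a system the process essentially selects the terms with the largest coefficients. Individual steps may go astray, but the balance of energy shows that few do.

**Lemma 3.** *For $0\le q<1$, $K\ge1$ and $\delta>0$ there is $\epsilon>0$ with the following property. Take an $\epsilon$-system with $m\le M\le Km$, and let $g=\sum c_i\varphi_i$, where $c_i=1$ for $i\le m$ and $|c_i|\le q$ for $i>m$. If $\|f-g\|\le\epsilon\sqrt m$, then every branch for $f$ satisfies*

$$
\Big\|G_m-\sum_{i\le m}\varphi_i\Big\|^2\le\delta^2m,\qquad \sum_{j<m}\|W_j-w_{i(\theta_j)}\|^2\le\delta^2m .
$$

In the proof, the implied constants depend only on $q$ and $K$. Put $A:=\sum_{j<m}\|W_j\|^2$. Since $\|f\|=O(\sqrt m)$, we have $\|f_j\|,\|G_j\|=O(\sqrt m)$, $A=O(m)$ and $\sum_{j<m}\|W_j\|=O(m)$.

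First we bound $A$ from below. For $j<m$ let

$$J:=\{1,\dots,m\}\setminus\{i(\theta_0),\dots,i(\theta_{j-1})\},\qquad |J|\ge m-j.$$

By (ii), $\langle G_j,\varphi^J\rangle=O(\epsilon m)$. The greedy choice gives $\|W_j\|\ge\langle f_j,w_i\rangle$ for every $i$. By (iii) and (i), therefore,

$$
|J|\,\|W_j\|\ge\langle f_j,w^J\rangle=\langle g,\varphi^J\rangle+O(\epsilon m)=|J|+O(\epsilon m).
$$

Using this for $j\le(1-\sqrt\epsilon)m$, we find $A\ge m-O(\sqrt\epsilon\,m)$.

Next we bound $A$ from above. Let $I:=\{i(\theta_j):j<m\}$ and $g^I:=\sum_{i\in I}c_i\varphi_i$. By (ii), $\langle g-g^I,G_m\rangle=O(\epsilon m)$. Hence

$$
A=\|f\|^2-\|f-G_m\|^2=2\langle g^I,G_m\rangle-\|G_m\|^2+O(\epsilon m)=\sum_{i\in I}c_i^2-\|G_m-g^I\|^2+O(\epsilon m).
$$

Let $s$ be the number of indices $i\le m$ missing from $I$. At most $s$ of the steps have $i(\theta_j)>m$, so $\sum_{i\in I}c_i^2\le m-(1-q^2)s$. Comparing the two bounds for $A$, we obtain

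$$
A\le m+O(\epsilon m),\qquad s+\|G_m-g^I\|^2=O(\sqrt\epsilon\,m).
$$

Thus $\|G_m-\sum_{i\le m}\varphi_i\|=O(\epsilon^{1/4}\sqrt m)$, which gives the first claim.

It follows that $\langle G_m,\sum_{i\le m}\varphi_i\rangle\ge m-O(\epsilon^{1/4}m)$. By (ii) and (iii), the left side equals, up to $O(\epsilon m)$, the sum of $\langle W_j,w_{i(\theta_j)}\rangle$ over the steps with $i(\theta_j)\le m$. The same sum over the other steps is at most $\sqrt{sA}=O(\epsilon^{1/4}m)$ in modulus. Consequently,

$$
\sum_{j<m}\|W_j-w_{i(\theta_j)}\|^2=A+m-2\sum_{j<m}\langle W_j,w_{i(\theta_j)}\rangle=O(\epsilon^{1/4}m).\qquad∎
$$

## 0.5 Stars of waves. Divergence

In the disc, the example for Theorem 2 is built from stars of thin spokes with the centre cut out. The compass selects the brightest spokes. Each selected wave continues its spoke through the centre, where the waves add up.

Fix a nonzero even Schwartz function $v$ on $\mathbb R$ whose Fourier transform is nonnegative and supported in $1\le|\sigma|\le2$. For large $R$ let $U(s):=b\,v(Rs)$, with $b\asymp\sqrt R$ chosen so that the waves $U_\omega(x):=U(x\cdot\omega)$ have norm one. Then

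$$
U(s)\ge c_0\sqrt R\qquad\text{for } |s|\le1/(2R), \tag{12}
$$

where $c_0>0$ depends only on $d$ and $v$. These waves are ridgelets in the sense of Candès [2], and estimate (14) below is of the usual type for them.

**Lemma 4.** *For every $\epsilon\in(0,1/2]$ there is $\beta>0$ such that the following holds for all large $R$. There exist an $\epsilon$-system with $w_i=U_{\omega_i}$ and $M\asymp R^{d-1}$, an integer $m\in[M/4,M]$, and a smooth function $h$ supported in $\beta\le|x|\le1-\beta$, such that, with $g:=\sum_{i\le m}\varphi_i-\frac12\sum_{i>m}\varphi_i$,*

$$
\|h-g\|\le\frac\epsilon4\sqrt m,\qquad |D^\alpha h|\le C_\alpha R^{|\alpha|}\sqrt m,\qquad E_k[h]+E_k[U_\omega]\le C_sk^{-s}\quad(k\ge50R) \tag{13}
$$

*for all $\alpha$ and $s$. The constants may depend on $\epsilon$, but not on $R$.*

We first construct the system. Let $\zeta\in C_c^\infty(\mathbb R^d)$, and let $\Delta$ be the sine of the angle between $\theta$ and $\omega$. The Fourier transform of $\zeta U_\omega$ at $t\theta$ is bounded by

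$$
CR^{-1/2}\int_{R\le|\sigma|\le2R}|\hat\zeta(t\theta-\sigma\omega)|\,d\sigma .
$$

Here $|t\theta-\sigma\omega|\ge\max(R\Delta,\,||t|-|\sigma||)$. By Young's inequality and the Fourier slice theorem, the Radon transform satisfies

$$
\|\mathrm{Rad}[\zeta U_\omega;\theta,\cdot\,]\|_{\mathcal L^2(\mathbb R)}\le C_\zeta(1+R\Delta)^{-d}. \tag{14}
$$

Since $\|U\|_{\mathcal L^2(\mathbb R)}=O(1)$, the same bound holds for $|\int\zeta U_\omega U_\theta\,dx|$. If $\zeta$ is supported in the open ball, it also holds for $\|P_\theta(\zeta U_\omega)\|$, because the relevant sections of $\mathcal B$ have areas bounded below.

Take radial $\chi,\psi\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$ such that:

- $\chi=1$ on $3\beta\le|x|\le1-3\beta$, and $\chi=0$ outside $2\beta\le|x|\le1-2\beta$;
- $\psi\ge1-\chi$ on $\mathcal B$, and $\psi=0$ outside the $4\beta$-neighbourhood of $\{0\}\cup\mathcal S$.

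Let $\omega_1,\dots,\omega_M$ be unit vectors along a maximal family of lines with mutual angles at least $L/R$. Then $M\asymp(R/L)^{d-1}$. Put $\varphi_i:=\chi U_{\omega_i}$, and let $i(\theta)$ label a line nearest to $\theta$.

Counting the lines in dyadic ranges of the angle shows that the sum of the bounds (14) over $i\ne i(\theta)$ is at most $C_\zeta L^{-d}$. Since $U^2$ concentrates at $0$, we have $\int\psi U_\omega^2\,dx\le C\beta$ for large $R$. Therefore

$$
\|\varphi^J-w^J\|^2\le C\int\psi\,(w^J)^2dx\le(C\beta+C_\beta L^{-d})|J|.
$$

In particular $\|\varphi_i\|$ is close to $1$. The off-diagonal sum in (i) and the sum in (ii) are at most $C_\beta L^{-d}$. So (i)–(iii) hold if we take first $\beta$ small and then $L$ large.

Next we distribute the coefficients. For $|x|\ge2\beta$ and $l\ge1$, at most $ClR^{d-2}$ indices satisfy $|x\cdot\omega_i|\le l/R$. Hence $\sum_i\varphi_i^2\le CR^{d-1}\le CM$ everywhere.

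Let the $c_i$ be independent, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. They have mean zero, so $\mathbb E\int(\sum c_i\varphi_i)^4d\mu\le CM^2$. By Markov's inequality and the law of large numbers, some realization $g=\sum c_i\varphi_i$ has $\int g^4d\mu\le CM^2$ and $m\ge M/4$ coefficients equal to $1$. We number those terms first.

Finally we make $g$ bounded. Let $\tilde g:=g\,\mathbf 1_{\{|g|\le H\sqrt m\}}$, so that $\|g-\tilde g\|^2\le Cm/H^2$. Take a radial Schwartz function $\Psi$ with $\hat\Psi=1$ for $|\xi|\le3$ and $\hat\Psi=0$ for $|\xi|\ge4$, and put $\Psi_R:=R^d\Psi(R\,\cdot)$. Take a smooth cut-off $0\le\tilde\chi\le1$, equal to $1$ on $\operatorname{supp}\chi$ and supported in $\beta\le|x|\le1-\beta$. Define

$$h:=\tilde\chi\cdot(\tilde g*\Psi_R).$$

For $|\xi|\ge3R$, $\hat g(\xi)$ is smaller than any power of $1/|\xi|$. Thus $\|g*\Psi_R-g\|=o(1)$, and the first estimate in (13) holds for a large constant $H$. The second follows from $|\tilde g|\le H\sqrt m$.

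For the third, note that $\tilde g*\Psi_R$ and $U_\omega$ have spectra in $|\xi|\le4R$ and are bounded by $CR^d$. By Bernstein's inequality, for $k\ge50R$ their Taylor polynomials of degree $\lfloor k/2\rfloor$ approximate them on $\mathcal B$ within

$$CR^d(8eR/k)^{k/2}\le CR^d2^{-k/2}.$$

It remains to apply Jackson's theorem, with degree $\lfloor k/2\rfloor$, to $\tilde\chi$. ∎

We also need to compare profiles of waves with different directions. If $W$ is a wave in the direction $\theta$, then for every $\omega$

$$
\|W-U_\theta\|\le2\|W-U_\omega\|. \tag{15}
$$

Indeed, $U$ is even, so we may assume $s:=\theta\cdot\omega\ge0$. By the addition formula, $u_k$ defines a positive definite zonal kernel on the unit sphere of $\mathbb R^{d+2}$. Testing it on three unit vectors with mutual inner products $s$ gives $D_k:=u_k(s)/u_k(1)\ge-1/2$. If $y_k,z_k$ are the coefficients of the two profiles in the basis $u_k$, then by (3)

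$$
\|W-U_\omega\|^2=\sum_k(y_k^2+z_k^2-2D_ky_kz_k)\ge\sum_k\frac{1+D_k}2(y_k-z_k)^2\ge\frac14\|W-U_\theta\|^2 .
$$

**Proof of Theorem 2.** A number $\delta>0$, depending only on $d$ and $v$, will be specified below. Take $\epsilon$ from Lemma 3 with $q=1/2$ and $K=4$. Let $R_1$ be large and $R_{l+1}:=2^{R_l}$. With $h_l,m_l$ given by Lemma 4 for $R=R_l$, put

$$f:=\sum_la_lh_l,\qquad a_l:=R_l^{-r}m_l^{-1/2}.$$

This function has the required support. By (13), its differences of order $s>r$ with step $y$ are bounded by

$$C\sum_lR_l^{-r}\min(1,R_l|y|)^s\le C|y|^r.$$

So $f\in\Lambda^r$.

Fix a branch and a large $l$, and omit the index $l$. Consider the corresponding branch for $F:=f/a=h^-+h+h^+$, where $h^-$ and $h^+$ collect the earlier and the later terms. Let $\nu:=\lfloor\sqrt R\rfloor$.

The derivatives of $h^-$ of order $s$ are $O(R^{r+d}\log^sR)$. By Jackson's theorem, $\sum_{k>\nu}\|(h^-)^{(k)}\|=o(1)$ as $l\to\infty$. By (13) and the assumption $r>1/2$,

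$$\sum_k\|(h^+)^{(k)}\|\le Ca^{-1}\sum_{l'>l}R_{l'}^{1/2-r}=o(1).$$

Hence

$$
E_\nu[F-g]\le\frac\epsilon4\sqrt m+o(1),\qquad\sum_{k>50R}\|F^{(k)}\|=o(1). \tag{16}
$$

Put $t:=\lfloor(\epsilon/24)^2m\rfloor$. We have $\|g\|_*\le2$, $\lambda_\nu\asymp\sqrt m$ and $\|F\|=O(R^{r+d})$. So for large $l$, Lemma 2 gives $\|F_t-g\|\le\epsilon\sqrt m$. Apply Lemma 3 to $F_t$, and then (15). The waves $W_j$ of the branch for $F$ satisfy

$$\sum_{t\le j<t+m}\|W_j-U_{\theta_j}\|^2\le4\delta^2m.$$

Let $|x|\le1/2$. We use (5), estimating the degrees $k\le50R$ by the Cauchy–Schwarz inequality and the remaining ones by (4), (13) and (16):

$$
\sum_{t\le j<t+m}|W_j(x)-U_{\theta_j}(x)|\le C_{1/2}\sum_{t\le j<t+m}\sum_k\|(W_j-U_{\theta_j})^{(k)}\|\le C_0\,\delta\,m\sqrt R+o(m).
$$

Here $C_0$ depends only on $d$. Set $\delta:=c_0/(4C_0)$. By (12), $F_t-F_{t+m}\ge\frac12c_0m\sqrt R$ on the ball $|x|\le1/(2R)$. Multiplying by $a$, we arrive at

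$$
f_t(x)-f_{t+m}(x)\ge cR^{d/2-r},\qquad|x|\le1/(2R).
$$

The $\mathcal L^p(\mathcal B_\rho)$-norm of this difference is therefore at least $cR^{d\kappa-r}$. Each of the two bounds, halved, holds for $|f_t|$ or for $|f_{t+m}|$. Since $t$ and $t+m$ are both of order $R^{d-1}$, and $f(0)=0$, the theorem follows. ∎

**Proof of Theorem 4b).** For a function $F$ on the circle, put

$$F^{[\sigma]}(y):=\sum_{|\hat F(k)|\ge\sigma}\hat F(k)e^{iky}.$$

Körner [9] constructed a continuous $F$ with $\limsup_{\sigma\to0}|F^{[\sigma]}|=\infty$ almost everywhere. Multiply it by a small constant, select finitely many thresholds different from all $|\hat F(k)|$, pass to a Fejér mean of high order, and shift the spectrum. For any $\tau\in(0,1)$ and $l\ge1$, this gives a trigonometric polynomial $F$ with positive frequencies such that

$$|F|\le\tau,\qquad \max_\sigma|F^{[\sigma]}|>4l\quad\text{on at least half of the circle.}$$

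Let $K$ be the number of its nonzero coefficients, and let $\sigma_1>\dots>\sigma_J$ be their distinct moduli.

Take a Rudin–Shapiro polynomial $S(y)=\sum_{0\le j<Q}\pm e^{ijy}$, where $Q$ is a power of $2$ and $|S|^2\le2Q$. Put

$$
g^{[s]}(x):=Q^{-1/2}\operatorname{Re}\big(e^{i\sqrt2Rx_1}S(Rx_1)F^{[\sigma_s]}(Rx_2)\big),\qquad g:=g^{[J]}.
$$

Then $|g|\le2\tau$. We need two more properties of $g$.

First, $g$ is a combination of $KQ$ waves

$$\varphi_{jk}=\sqrt2\cos\big(R((j+\sqrt2)x_1+kx_2)+\alpha_{jk}\big)$$

with coefficients $|\hat F(k)|/\sqrt{2Q}$. No two of them are parallel. As $R\to\infty$, their Gram matrix tends to the identity. Also $\|P_\theta\varphi_{jk}\|\to0$, uniformly for $\theta$ bounded away from the line of the wave, because the Fourier transform of a $(d-1)$-dimensional ball vanishes at infinity. So for fixed $Q$ and $\epsilon$ and large $R$, these waves form an $\epsilon$-system with $w_{jk}=\varphi_{jk}/\|\varphi_{jk}\|$. In particular, $\|g\|_*\le2Q^{-1/2}$.

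Each value $\sigma_s/\sqrt{2Q}$ occurs as a coefficient between $Q$ and $KQ$ times. Apply Lemma 3, after rescaling, to these $J$ levels in turn, choosing the tolerances backwards from the last level. For every $\delta>0$ we obtain $\epsilon>0$, *independent of $Q$*, with the following property for large $R$. If a branch satisfies $\|f_t-g\|\le\epsilon$, then there are $t<t_1<\dots<t_J$ with

$$
\|G_{t_s}-G_t-g^{[s]}\|\le\delta,\qquad s=1,\dots,J. \tag{17}
$$

Second, the set $\mathcal E:=\{x\in\mathcal B:\max_s|g^{[s]}(x)|>l\}$ is the preimage of an open subset of $\mathbb T^3$ under $x\mapsto R(\sqrt2x_1,x_1,x_2)$. We have $|S|>\sqrt Q/2$ on at least $3/7$ of the circle, and $|\cos|>1/2$ on $2/3$ of it. So this open set has normalized measure at least $\frac23\cdot\frac37\cdot\frac12=\frac17$. By the Riemann–Lebesgue lemma, the map equidistributes every set of positive measure as $R\to\infty$. Hence, for each measurable $D\subset\mathcal B$ and all large $R$,

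$$
\mu(D\cap\mathcal E)\ge\mu(D)/8. \tag{18}
$$

Now construct $f=\sum_lg_l$ by induction. At stage $l$, a number $\tau_l\le2^{-l}$ is given, and we choose the following in order:

1. $F$ as above, then $\delta$ with $J\delta^2\le2^{-l}$, then the corresponding $\epsilon$;
2. $\nu$ with $E_\nu[g_1+\dots+g_{l-1}]\le\epsilon/10$, then $t\ge l$ with $2e^{-t/(2\lambda_\nu)}\le\epsilon/10$;
3. $Q$ with $2(3\sqrt t+\sqrt{\lambda_\nu})Q^{-1/2}\le\epsilon/10$;
4. $R$ so large that the waves form an $\epsilon$-system, and (18) holds for $\mathcal E_l$ and all the sets $D=\mathcal B\setminus(\mathcal E_i\cup\dots\cup\mathcal E_{l-1})$, $i\le l$.

We also require $\sum_{l'>l}\tau_{l'}\le\epsilon/20$.

The function $f$ is continuous, and $\|f\|\le2$. For every branch, Lemma 2 gives $\|f_t-g_l\|\le\epsilon$, so (17) holds. Thus $\max_s|G_{t_s}-G_t|\ge l-1$ on $\mathcal E_l$, apart from a set of measure at most $2^{-l}$. By choice 4, almost every point belongs to infinitely many $\mathcal E_l$. By the Borel–Cantelli lemma, almost every point belongs to only finitely many exceptional sets. Hence $G_N$ is unbounded almost everywhere. ∎

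**Remark 1.** Inequalities (9) and (11) use nothing about planar waves. Together with norm convergence [7], they give the following statement for an arbitrary dictionary in any space $\mathcal L^2$: *a pure greedy expansion $\sum c_jg_j$ converges almost everywhere whenever $\sum c_j^2\log^2(j+2)<\infty$.* For orthonormal systems this is the classical Menshov–Rademacher condition, see [5].

**Remark 2.** Theorems 1 and 3 concern the interior of the ball. We have not determined the smoothness needed for uniform convergence up to $\mathcal S$. We also do not claim that the exponent in Theorem 3 or the logarithmic factor in Theorem 4a) is best possible.
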